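# Private Selection of Frequent Words in Federated Databases Without Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

Private TF-IDF features for a federated document database can be obtained by selecting its $L$ most frequent words inside a cryptographic protocol. We ask how well these words can be selected without cryptography. For every fixed number of servers, collusion structure and approximation factor $R$, we show that the additive error follows a staircase. Suppose that any $t\ge n/2$ of the $n$ servers may collude and that documents have up to $D$ distinct words, and let

$$R_k=\min\{n,\ 1+(2^{k-1}-1)(2t-n+1)\}.$$

For $R_k\le R<R_{k+1}$, the optimal additive error is $\tilde\Theta\big(\sqrt L\,(D/L)^{1/(2k)}/\varepsilon\big)$. Our protocol is differentially private against unbounded adversaries. Our lower bound allows arbitrary interaction, and any computationally private protocol that beats it yields non-uniform, infinitely-often oblivious transfer.

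## 1. Introduction

Organizations that compare documents across their databases need a common feature representation. For TF-IDF features this depends on everyone's data, since the inverse document frequency (IDF) of a word is determined by the total number of documents containing it.

Schoppmann, Gascón & Balle (2018) obtain such a representation with differential privacy (DP). They select $L$ frequent words with the exponential mechanism, release noisy counts for these, and give all other words a default value. The mechanism runs inside secure multi-party computation (MPC). Their threat model allows all servers but one to collude, and in that model general MPC requires oblivious transfer (OT).

Once the words have been chosen, the counts need no cryptography, because each server can announce its own noisy counts. The selection can also be done without cryptography if we accept losing a factor $n$: a globally frequent word is frequent at some server, and each server can search its own data. Since IDFs are logarithmic, this factor costs only an additive $\log n$. Can one do better than $n$ without OT? And how much does the answer depend on the strong collusion model?

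**Contributions.** We answer both questions. To each collusion structure we associate integers $1=R_1\le R_2\le\cdots$ and prove two matching results.

1. Factor $R_k$ is achievable, with no computational assumption, at additive error about $\sqrt L(D/L)^{1/(2k)}/\varepsilon$ (Theorem 1).
2. Every factor below $R_{k+1}$ requires this much error, unless OT exists (Theorem 2).

For example, let sixteen servers, any eight of which may collude, select one word. Factors $1,2,4,8$ cost additive errors of order $D^{1/2},D^{1/4},D^{1/6},D^{1/8}$, and intermediate factors bring no improvement. If fifteen may collude, every factor below $16$ costs $D^{1/2}$.

Earlier square-root lower bounds for distributed selection restrict the interaction or the way the data are accessed (Cheu & Ullman, 2021; Asi et al., 2026). The closest reduction to OT, for two-party inner products, stops polynomially short of the information-theoretic threshold (Haitner et al., 2025). Our lower bound covers all protocols and reaches the threshold at every step, up to logarithmic factors. To our knowledge, neither the intermediate rates nor their breakpoints have appeared before for this problem.

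## 2. Distributed Word Selection

There are $n$ servers connected by private channels. Server $i$ holds a database $Z_i$ of $m$ documents. A document is a set of at most $D$ words from a public vocabulary $\mathcal V$ of size $V$. Let $c_{i,v}$ be the number of documents of $Z_i$ containing $v$, and write $\mathbf c_v=(c_{1,v},\dots,c_{n,v})$ and $c_v=\sum_i c_{i,v}$.

We treat $n$ as a constant and $V$ as the security parameter. We assume that $L\le D\le V$ and $\varepsilon\le1$, and that $m$ and $1/\varepsilon$ are polynomially bounded in $V$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log V$.

**Accuracy.** A selection protocol gives all servers the same set $O$ of $L$ words. We call $O$ *$(R,\Delta)$-accurate* if

$$c_u\le R\,c_v+\Delta\qquad\text{for all }v\in O,\ u\notin O .$$

For the smoothed IDF $\log\frac{nm+1}{c_v+1}+1$, this implies that the IDF of a selected word $v$ exceeds that of any omitted word by at most $\log(R+\Delta/(c_v+1))$. A trusted curator achieves $R=1$ and $\Delta=\tilde O(\sqrt L/\varepsilon)$ with $L$ rounds of the exponential mechanism (McSherry & Talwar, 2007).

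**Privacy Requirements.** A *collusion structure* $\mathcal C$ is a family of proper subsets of $[n]$, called coalitions, that is closed under taking subsets. Complements of coalitions are *honest sets*. All servers are semi-honest. The view of a coalition consists of the output and its members' inputs, random choices and received messages.

Write $Z\simeq_i Z'$ if the databases differ in one document of server $i$. Following Beimel et al. (2008), we require that for all $C\in\mathcal C$, $i\notin C$ and $Z\simeq_iZ'$,

$$\Pr[\chi(\mathsf{view}_C(Z))=1]\le e^\varepsilon\Pr[\chi(\mathsf{view}_C(Z'))=1]+\delta. \tag{1}$$

A protocol is *statistically $\varepsilon$-private* if (1) holds for all tests $\chi$ with $\delta$ negligible in $V$. It is *computationally $\varepsilon$-private* if, for every polynomial size bound, (1) holds with a negligible $\delta$ for all circuits $\chi$ of that size.

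If every two honest sets intersect, the servers can emulate the curator unconditionally (Hirt & Maurer, 2000). We therefore assume throughout that two disjoint honest sets exist.

**Breakpoints.** For $y\in\mathbb R_{\ge0}^n$ and $H\subseteq[n]$, let $y_H$ be $y$ with the entries outside $H$ set to zero. Define scores

$$f_1(y)=\sum_i y_i,\qquad f_{j+1}(y)=\min_{H,H'}\ \max\Big\{f_j(y_H),\ f_j(y_{H'}),\ \max_i y_i\Big\}, \tag{2}$$

where the minimum is over pairs of disjoint honest sets. With $\mathbf 1_S$ the indicator vector of $S\subseteq[n]$, put

$$R_j=\max\{|S| : f_j(\mathbf 1_S)\le1\}.$$

**Lemma 1.** *For every $j\ge1$:*

- *(a) $f_j$ is monotone, $|f_j(y)-f_j(y')|\le\|y-y'\|_1$, and $\max_i y_i\le f_{j+1}(y)\le f_j(y)$.*
- *(b) $\sum_i y_i\le R_j f_j(y)$.*
- *(c) If $\mathcal C$ consists of all sets of size at most $t$, where $n/2\le t<n$, then $R_j=\min\{n,\ 1+(2^{j-1}-1)(2t-n+1)\}$.*

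We prove Lemma 1 in Appendix B.

## 3. Private Selection Without Cryptography

This section presents our protocol. We first show how to test whether $f_j$ is large while revealing nothing unless $f_{j-1}$ is large. We then apply this test to growing samples of the vocabulary, so that few tests reveal anything.

### 3.1. A Threshold Test With One-Sided Privacy

Fix $j\ge2$ and a public integer $\tau$, and suppose server $i$ holds $y_i\in\{0,\dots,\tau\}$. The servers will compare $y$ with every $z\in\{0,\dots,\tau\}^n$ for which $f_j(z)>\tau$.

Call an honest set $H$ *light* for such a $z$ if $f_{j-1}(z_H)\le\tau$. By (2), any two light sets intersect. Hence perfectly secure MPC is available against their complements. Against the remaining coalitions, it will be enough to leak only whether $y_H=z_H$. Protocol 1 provides both guarantees. It adapts the approach of Halevi et al. (2018) to computing AND, with an adversary structure that depends on $z$.

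> **Protocol 1: $\mathsf{Test}_j(y,\tau)$, over a finite field $\mathbb F$**
>
> For each $z\in\{0,\dots,\tau\}^n$ with $f_j(z)>\tau$, using fresh randomness:
>
> 1. Server $i$ sets $s_i=0$ if $y_i=z_i$, and otherwise draws $s_i\in\mathbb F$ uniformly.
> 2. Each server additively shares $s_i$ among all servers. Server $i$ lets $u_i$ be the sum of the shares it holds, and draws $\rho_i\in\mathbb F$ uniformly.
> 3. The servers compute $(\sum_i\rho_i)(\sum_i u_i)$ with perfect security against the complements of the sets that are light for $z$.
>
> Accept if some product is zero.

**Lemma 2.** *Let $\zeta=2(\tau+1)^n/|\mathbb F|$. Except with probability $\zeta$, the test accepts exactly when $f_j(y)>\tau$. If $f_{j-1}(y)\le\tau$, the view of any $C\in\mathcal C$ on input $y$ is within statistical distance $\zeta$ of its view on input $y_C$.*

### 3.2. Searching Nested Samples

Given $k$ and $\delta$, set

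$$K=\lceil (D/L)^{1/k}\rceil,\qquad \beta=\frac{\delta}{k+6},\qquad \Lambda=\lceil\log(1/\beta)\rceil,\qquad J=K(2L+8\Lambda),$$

$$U=(n+2k)J,\qquad \varepsilon_0=\frac{\varepsilon}{16\sqrt{U\Lambda}},\qquad \alpha=\Big\lceil\frac2{\varepsilon_0}\log\frac{3nkV^2}{\beta}\Big\rceil .$$

*Noise* means a fresh integer $x$ drawn with probability proportional to $e^{-\varepsilon_0|x|}$. To *open* a word $v$, each server announces $c_{i,v}$ plus noise, clipped to $[0,m]$. The sum of these announcements is $\tilde c_v$.

> **Algorithm 2: Selection in $k$ stages**
>
> **Sampling.** Let $W_k=\mathcal V$. For $j=k-1,\dots,1$, publicly form $W_j$ by keeping each word of $W_{j+1}$ independently with probability $1/K$.
>
> **Stage 1.** Each server $i$ announces a list of $L$ words, drawn successively without replacement with probabilities proportional to $\exp(\varepsilon_0c_{i,v}/2)$. Open all listed words and all words of $W_1$.
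>
> **Stage $j=2,\dots,k$.** For each unopened $v\in W_j$, server $i$ lets $y_i$ be $c_{i,v}$ plus noise, clipped to $[0,\tau_{j-1}]$. Open $v$ if $\mathsf{Test}_j(y,\tau_{j-1})$ accepts.
>
> **After each stage $j\ge1$.** Let $\theta_j$ be the $L$th largest $\tilde c_v$ among opened words, and set $\tau_j=\theta_j+2nj\alpha$.
>
> **Output** the $L$ opened words with largest $\tilde c_v$, together with these values.

After stage $j$, fewer than $L$ words of $W_j$ have a large score $f_j$. Since $W_j$ is a random sample, only about $KL$ words of $W_{j+1}$ do. These are the only words about which the next stage reveals anything. Thus noise of order $\sqrt{KL}/\varepsilon$ suffices.

**Theorem 1 (Privacy and utility).** *Let $1\le k\le1+\log_2V$ and $2^{-V}\le\delta\le1/2$. With a suitable field, Algorithm 2 runs in polynomial time and satisfies (1) for all tests. With probability at least $1-\delta$, its output is $(R_k,\Delta)$-accurate and each released count has error at most $\Delta$, where*

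$$\Delta=O\big(k^{3/2}\,\Delta_k\log^2(V/\delta)\big),\qquad \Delta_k:=\frac{\sqrt L}{\varepsilon}\Big(\frac DL\Big)^{1/(2k)} .$$

We prove Lemma 2 and Theorem 1 in Appendix C.

## 4. Necessity of Oblivious Transfer

We now show that both the factor and the error in Theorem 1 are optimal. Throughout, "OT exists" means that there is a semi-honest OT protocol, run by polynomial-size circuits, that is correct and secure against polynomial-size circuits on an infinite set of security parameters.

**Theorem 2 (Optimality).** *Fix $\mathcal C$, $k\ge1$ and $1\le R<R_{k+1}$. There are constants $c_*,C_*>0$ with the following property. Let $D\ge C_*L$ and $m\ge\Delta_k$. Suppose that, for an infinite set of values of $V$, a protocol $\Pi$ is $(R,c_*\Delta_k)$-accurate with probability at least $1/2$ on every input. Then, on this set:*

- *(a) $\Pi$ is not statistically $\varepsilon$-private.*
- *(b) If $\Pi$ has polynomial size and is computationally $\varepsilon$-private, then OT exists.*

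**Hard Databases.** The proof, in Appendix D, gives each word a random *type*, which is the set of servers that may use it. A type $S$ has *level* $j$ if $j$ is the least index with $f_j(\mathbf 1_S)\le1$. Each level is about $(D/L)^{1/k}$ times rarer than the previous one. A tracing attack shows that a coalition learns little about a random word of a common type held outside the coalition.

**Moving the Cut.** A type $S$ of level $j\ge2$ comes with disjoint honest sets $H,H'$ such that $S\cap H$ and $S\cap H'$ are more common types. We cut the servers into $H$ and its complement, and move servers across the cut one at a time until only $H'$ remains. At each cut, either the shrinking side still cannot notice the word, or the two sides can compute a secure AND and hence OT. Without OT, the output therefore rarely contains words shared by two or more servers. Yet many words are shared by $R_{k+1}$ servers.

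## 5. The Resulting Trade-off

Taking $\delta=V^{-\log V}$ in Theorem 1 gives the following.

**Corollary 1.** *Require statistical $\varepsilon$-privacy, or require computational $\varepsilon$-privacy of an efficient protocol and assume that OT does not exist. If $R_k\le R<R_{k+1}$, $D\ge C_*L$ and $m\ge\Delta_k$, the optimal additive error at factor $R$ is $\tilde\Theta(\Delta_k)$. If $R\ge\max_jR_j$, error $\tilde O(\sqrt L/\varepsilon)$ is achievable.*

The last statement uses $k=1+\lfloor\log_2V\rfloor$. Conversely, OT lets the servers emulate the curator. So beating Theorem 2 at any step yields, for infinitely many $V$, factor $1$ with error $\tilde O(\sqrt L/\varepsilon)$.

| Colluding servers | $V^{1/2}$ | $V^{1/4}$ | $V^{1/6}$ | $V^{1/8}$ | polylog $V$ |
|---|---|---|---|---|---|
| $t\le7$ | 1 | 1 | 1 | 1 | 1 |
| $t=8$ | 1 | 2 | 4 | 8 | 16 |
| $t=9$ | 1 | 4 | 10 | 16 | 16 |
| $t=10$ | 1 | 6 | 16 | 16 | 16 |
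| $t=14$ | 1 | 14 | 16 | 16 | 16 |
| $t=15$ | 1 | 16 | 16 | 16 | 16 |

*Table 1. Optimal factor without OT at each additive error (up to logarithms), for $n=16$, $L=\varepsilon=1$ and $D=V$.*

**Threshold Structures.** In the model of Schoppmann et al. we have $t=n-1$ and $R_2=n$. Every factor below $n$ then costs $\tilde\Theta(\sqrt D/\varepsilon)$, the error of simply publishing all counts with noise. At $t=n/2$ there are $\lceil\log_2n\rceil$ different polynomial rates.

**Other Structures.** Divide the servers into equal groups, and assume only that some group is entirely honest. With two groups, (2) gives $R_k=2$ for all $k\ge2$, so factor $2$ is achievable with the curator's additive error, up to logarithms. With three groups it gives $R_2=n/3+2$ and $R_3=n$.

## 6. Related work

Distributed private selection can be solved with general MPC (Steinke, 2020), and efficiently with an honest majority (Damgård et al., 2023). Cheu & Ullman (2021) prove a $\sqrt V$ lower bound for robust shuffle protocols, and Cheu & Yan (2023) prove limitations of non-interactive multi-server protocols. Asi et al. (2026) prove a $\sqrt V$ bound for adaptive algorithms that access the data through Gaussian aggregation. Two servers can emulate such aggregation by each adding half of the noise. Thus the case $n=2$, $R=L=1$ of Theorem 2 gives this barrier for worst-case selection, up to logarithms, for a larger class of algorithms.

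McGregor et al. (2010) bound the information cost of two-party pure DP protocols. The factor $n$ at $t=n-1$ parallels multi-party set disjointness (Bar-Yossef et al., 2004), and our Lemma 7 is a computational substitute for the cut-and-paste property used there. Partition arguments for exact secure computation were developed by Chor & Kushilevitz (1991) and Chor & Ishai (2001).

OT is known to follow from accurate private protocols for XOR (Goyal et al., 2016; Haitner et al., 2019). Haitner et al. (2025) derive it from $N$-dimensional inner products with error $O(N^{1/6})$, where the information-theoretic threshold is $\sqrt N$. They too use the fact that a private protocol reveals little about a random coordinate. Their reduction is uniform, while ours is non-uniform and infinitely-often.

Several of our tools are borrowed. Lemma 4 is a version of target charging (Cohen & Lyu, 2023). Sampling to find a selection threshold goes back to Floyd & Rivest (1975). Lemma 5 is a fingerprinting argument (Bun et al., 2014; Dwork et al., 2015) with the arcsine prior of Tardos (2008). The passage from AND to OT follows Kilian (1991). What is new is the recursion (2), the protocol that attains it, and the hierarchy of types and cuts that matches it.

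## 7. Conclusion

For worst-case long documents, OT is necessary for the word selection of Schoppmann et al. Without it, accuracy is governed by the sequence $R_k$ of the collusion structure.

Several limitations remain. Our bounds differ by logarithmic factors, and their constants depend on $n$. Protocol 1 performs up to $(\tau+1)^n$ comparisons, so it is not yet practical. Pure DP, growing $n$, corpora with power-law frequencies, and a uniform reduction to OT are left open.

## A. Security

We use two published results.

**Fact 1 (Hirt & Maurer, 2000).** *If no two sets in a family of coalitions cover $[n]$, every arithmetic circuit over a finite field can be evaluated with perfect semi-honest security against that family. That is, each coalition's view can be sampled exactly from its inputs and the output. For fixed $n$, the cost is polynomial.*

**Fact 2 (Wullschleger, 2007, thesis Chapters 6–7).** *There is a constant $\eta_0\in(0,1)$ with the following property. Suppose an efficient two-party protocol gives Alice bits $x_0,x_1$ and Bob bits $c,y$, and let $e=x_c\oplus y$. Assume that $\Pr[e=1]\le\eta_0$. Assume also that no efficient adversary predicts $c$ from $e$ and Alice's view, or $x_{1-c}$ from $e$ and Bob's view, with probability above $1/2+\eta_0$. Then a black-box reduction yields semi-honest OT. No protocol has these properties against unbounded adversaries.*

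We treat a draw from an explicit distribution as one exact step. Implementing our draws with fair coins introduces exponentially small error, and the coins can be efficiently resampled from the outcome.

## B. Details from Section 2

*Proof of Lemma 1.* (a) Monotonicity and the Lipschitz bound are preserved by restriction, minimum and maximum. The inequality $\max_iy_i\le f_j(y)$ is immediate from (2). Together with $f_j(y_H)\le f_j(y)$, it gives $f_{j+1}\le f_j$.

(b) We show by induction that there is $S\subseteq\operatorname{supp}(y)$ with $f_j(\mathbf 1_S)\le1$ and $\sum_iy_i\le|S|f_j(y)$. For $j=1$, take one element of the support, or $S=\emptyset$ if $y=0$.

For $j+1$, let $H,H'$ attain the minimum in (2). Let $S$ be the union of the sets obtained for $y_H$ and $y_{H'}$ with $\operatorname{supp}(y)\setminus(H\cup H')$. The same pair $H,H'$ shows that $f_{j+1}(\mathbf 1_S)\le1$. Summing $y$ over $H$, $H'$ and the remaining servers gives $\sum_iy_i\le|S|f_{j+1}(y)$.

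(c) By symmetry and monotonicity, $f_j(\mathbf 1_S)\le1$ exactly when $|S|\le R_j$. In (2) we may take $|H|=|H'|=n-t$, which leaves $2t-n$ other servers. Hence

$$R_{j+1}=2\min\{n-t,R_j\}+2t-n=\min\{n,\ 2R_j+2t-n\}.$$

Solving this recursion from $R_1=1$ gives the formula. □

## C. Details from Section 3

### C.1. Proof of Lemma 2

Fix $z$. If two light sets were disjoint, then (2) and $\max_iz_i\le\tau$ would give $f_j(z)\le\tau$. So Fact 1 applies to Step 3. If $y=z$, the product is zero. Otherwise $\sum_iu_i=\sum_is_i$ is uniform, and the product vanishes with probability at most $2/|\mathbb F|$. A union bound over $z$ proves correctness.

Now let $H=[n]\setminus C$, and consider any input $y$ with $f_{j-1}(y)\le\tau$. By monotonicity, $y_C$ is also such an input. The shares sent from $H$ to $C$ in Step 2 are uniform and independent of the $s_i$. Given the $s_i$ and the view of $C$ in Steps 1–2, the vector $(u_i)_{i\in H}$ is uniform subject to $\sum_iu_i=\sum_is_i$.

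**Case 1: $H$ is not light.** Then $f_{j-1}(z_H)>\tau\ge f_{j-1}(y_H)$, so $y_H\ne z_H$ and $\sum_{i\in H}s_i$ is uniform. The joint law of the view in Steps 1–2 and of *all* inputs to Step 3 therefore depends only on $y_C$. Hence so does the law of the whole view.

**Case 2: $H$ is light.** By Fact 1, the view in Step 3 can be sampled from the coalition's inputs and the product. Since $f_j(y)\le f_{j-1}(y)\le\tau$, we have $y\ne z$. So $\sum_is_i\neq0$ except with probability $1/|\mathbb F|$. When the sum is nonzero, an honest $\rho_i$ makes the product uniform and independent of the earlier view. Thus the view is within $1/|\mathbb F|$ of a law that depends only on $y_C$.

In both cases, the views on $y$ and $y_C$ are within $2/|\mathbb F|$. Summing over $z$ finishes the proof. □

### C.2. Proof of Theorem 1

We first analyze an *ideal execution*, in which every test returns the correct answer. Call it *good* if every noise value has magnitude at most $\alpha$, and every draw in Stage 1 has local count within $\alpha$ of the best remaining word.

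There are at most $nkV$ noise values, each too large with probability at most $2e^{-\varepsilon_0\alpha}$. There are $nL$ draws, each failing with probability at most $Ve^{-\varepsilon_0\alpha/2}$. So the execution is good with probability at least $1-\beta$.

Call a word $u$ *$j$-heavy* if $f_j(\mathbf c_u)+n\alpha>\tau_j$.

**Lemma 3.** *In a good execution, the input $y$ of any test on a word $u$ satisfies $\|y-\mathbf c_u\|_1\le n\alpha$. Every $j$-heavy word of $W_j$ is open after stage $j$ and has $\tilde c_u>\theta_j$. In particular, $W_j$ contains fewer than $L$ such words.*

*Proof.* A tested word $u$ is on no list. For each of the $L$ words $v$ on the list of server $i$,

$$c_{i,u}\le c_{i,v}+\alpha\le\tilde c_v+(n+1)\alpha .$$

Hence $c_{i,u}\le\theta_1+(n+1)\alpha\le\tau_1$. The $\theta_j$ are nondecreasing, so $\tau_j\ge\tau_{j-1}+2n\alpha$. Clipping therefore only moves $y_i$ towards $c_{i,u}$, which proves the first claim.

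Let $u\in W_j$. If $u$ is open after stage $j$ and $\tilde c_u\le\theta_j$, then $f_j(\mathbf c_u)\le c_u\le\theta_j+n\alpha\le\tau_j-n\alpha$. If it is not open, then $j\ge2$ and its test rejected. By Lemma 1(a), $f_j(\mathbf c_u)\le\tau_{j-1}+n\alpha\le\tau_j-n\alpha$. In neither case is $u$ $j$-heavy. □

**Utility.** In a good execution, no omitted word $u$ is $k$-heavy. By Lemma 1(b), for each selected $v$,

$$c_u\le R_k\tau_k\le R_k\big(c_v+(2k+1)n\alpha\big).$$

So we may take $\Delta=(2k+1)n^2\alpha$, which has the stated order. Released counts have error at most $n\alpha$.

For privacy, we need a composition bound that counts only the steps that reveal something.

**Lemma 4.** *Consider two adaptive processes with a bounded number of steps. Suppose that after any history their next outcomes have laws $p,q$ with $e^{-\varepsilon_0}\le p/q\le e^{\varepsilon_0}$. Call a step charged if $p\ne q$ and its outcome differs from a designated symbol $\bot$. Suppose the first process has more than $U$ charged steps with probability at most $\beta'$. Then every event $E$ satisfies $\Pr_1[E]\le e^\varepsilon\Pr_2[E]+\beta'+e^{-\Lambda}$.*

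*Proof.* Put $\lambda=2\Lambda/\varepsilon\ge2$ and $\kappa=64\lambda^2\varepsilon_0^2=\Lambda/U\le1$. Then $\lambda\varepsilon_0\le1/8$.

Consider a step with $p\ne q$. Let $x=q/p-1$ and $\pi=1-p(\bot)$, so that $\mathbb E_px=0$ and $|x|\le2\varepsilon_0$. It follows that $|p(\bot)x(\bot)|\le2\varepsilon_0\pi$, and so $\mathbb E_px^2\le8\varepsilon_0^2\pi$. Taylor's theorem gives $(1+x)^{-\lambda}\le1-\lambda x+2\lambda^2x^2$. Hence $\mathbb E_p(p/q)^\lambda\le1+\kappa\pi/4$, and

$$\mathbb E_p\big[(p/q)^\lambda e^{-\kappa\mathbf 1[\text{charged}]}\big]\le1+\frac{\kappa\pi}4-(1-e^{-\kappa})e^{-\lambda\varepsilon_0}\pi\le1 .$$

The product of these factors over all steps thus has expectation at most one. By Markov's inequality, the probability that the total likelihood ratio exceeds $e^\varepsilon$ while at most $U$ steps are charged is at most $e^{-\lambda\varepsilon+\kappa U}=e^{-\Lambda}$. □

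**Privacy.** Fix $C\in\mathcal C$, $i\notin C$ and $Z\simeq_iZ'$. Define a transcript of the ideal execution that records, in order:

- the samples, and all noise values and list draws of the servers other than $i$;
- all announcements of server $i$;
- for each test in stage $j$, after the other servers' noise, the value $y_i$ if $f_{j-1}(y)>\tau_{j-1}$, and $\bot$ otherwise.

This transcript determines all test results, since $\bot$ implies rejection. Entries of the first kind have the same conditional law under $Z$ and $Z'$. Every other entry is an exponential mechanism or a function of one noisy count, so it satisfies the ratio bound of Lemma 4.

We bound the charged steps under $Z$ using two properties of the samples.

First, let $j<k$, and order the words by $f_j(\mathbf c_u)$, breaking ties in a fixed way. If $|W_{j+1}|\ge J$, the number of its top $J$ words that survive into $W_j$ is binomial with mean $2L+8\Lambda$. By a Chernoff bound, this number is at least $L$ except with probability $\beta$. In a good execution, $W_{j+1}$ then has fewer than $J$ words that are $j$-heavy. Otherwise all of its top $J$ words would be $j$-heavy, contradicting Lemma 3. By the first claim of that lemma, only $j$-heavy words give a test entry other than $\bot$ in stage $j+1$.

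Second, the two differing documents contain at most $2D$ words. The expected number of these in $W_1$ is at most $2D/K^{k-1}\le2LK$. Except with probability $\beta$, there are at most $4LK+\Lambda$. Opening a word outside these two documents is never charged.

Counting draws, initial openings, tests and later openings, the number of charged steps is at most

$$L+(nL+4LK+\Lambda)+2(k-1)J\le U,$$

except with probability $(k+1)\beta$. By Lemma 4, the transcript satisfies (1) with additive term $(k+2)\beta$.

To simulate the view of $C$ from the transcript and the databases other than $Z_i$, run each test on $y$ when $y_i$ is recorded, and on $y_C$ otherwise. By Lemma 2, each test contributes error at most $2\zeta$. There are at most $kV$ tests, and always $\tau_j\le nm+2nk\alpha$. A field with elements of polynomial length therefore makes the total error at most $\beta$, and the running time is polynomial.

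The real view thus satisfies (1) with additive term $(k+3+e^\varepsilon)\beta\le\delta$. Accuracy fails with probability at most $2\beta\le\delta$. □

## D. Details from Section 4

We prove Theorem 2(b) by assuming that $\Pi$ is private and that OT does not exist, and showing that $\Pi$ is inaccurate. All statements concern large $V$ in the given infinite set. For part (a), replace circuits by arbitrary functions throughout and use the last sentence of Fact 2.

Write $X\approx_{N,\zeta}X'$ if every polynomial-size circuit family distinguishes $N$ independent copies of $X$ from $N$ independent copies of $X'$ with advantage at most $\zeta$, for all large $V$. The number $N$ is always polynomially bounded.

### D.1. The Hard Distribution

Define constants

$$\eta=\frac{\eta_0}4,\quad \Gamma=\Big\lceil\frac{8\log(1/\eta)}{\eta^2}\Big\rceil,\quad \gamma=\frac{R_{k+1}-R}{2R_{k+1}},\quad C_0=\lceil32(4/\gamma)^n\rceil,\quad c_0=\frac{\eta}{60n\sqrt{2^{n+3}\Gamma^n}},$$

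and parameters

$$Q=\Big\lfloor\Big(\frac{D}{2^{n+1}C_0L}\Big)^{1/k}\Big\rfloor,\qquad M_j=C_0LQ^{k+1-j},\qquad d=\Big\lfloor\frac{c_0\sqrt{LQ}}\varepsilon\Big\rfloor .$$

Choose $C_*$ so that $Q\ge\max\{32,c_0^{-2}\}$. Then $1\le d\le m$ and $d=\Theta(\Delta_k)$.

Only a fixed set $\mathcal U$ of $D$ words is used, and all but the first $d$ documents of each server are empty. The *column* $(i,v)$ is the vector in $\{0,1\}^d$ recording which of these documents of server $i$ contain $v$.

**Types.** The level $\ell(S)$ of $S\subseteq[n]$ is the least $j$ with $f_j(\mathbf 1_S)\le1$. A *type* is a set of level at most $k+1$. Subsets of a type are types of no larger level, and level $1$ consists of the sets of size at most one.

Independently for each word of $\mathcal U$, assign each nonempty type $S$ with probability $M_{\ell(S)}/D$, and type $\emptyset$ otherwise. Since $2^nM_1\le D/2$, the empty type has probability at least $1/2$.

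**Columns.** Given the types, all columns are independent. Column $(i,v)$ is zero unless $i$ belongs to the type of $v$. In that case it has the law $\mu$ obtained by drawing $p\sim\mathrm{Beta}(1/2,1/2)$ and then $d$ independent bits of bias $p$. This law can be sampled with rational probabilities by Pólya's urn.

Let $b_s=\binom{2s}s4^{-s}$, so that $b_s\ge1/(2\sqrt{s+1/2})$. Under $\mu$, the weight equals $s$ with probability

$$b_sb_{d-s}\ge\frac1{2(d+1)}. \tag{3}$$

Any fixed $d-1$ coordinates have weight $s$ with probability $\pi_s=b_sb_{d-1-s}$. Given these coordinates, the remaining bit is one with probability $q_s=(s+1/2)/d$. Consequently

$$\pi_s^2\,q_s(1-q_s)\ge\frac1{16d^2}. \tag{4}$$

**Marked Executions.** For a type $T$, choose $w\in\mathcal U$ uniformly, draw the databases conditioned on $w$ having type $T$, and run $\Pi$. Let

$$X_C^T=(w,\ \text{the types of all words other than }w,\ \mathsf{view}_C).$$

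### D.2. Common Types Are Hidden

**Lemma 5.** *Let $T$ be a type, $C\in\mathcal C$, $i\in T\setminus C$ and $M=M_{\ell(T)}$. Every polynomial-size circuit $\omega$ with values in $[-1,1]$ satisfies*

$$\big|\mathbb E\,\omega(X_C^T)-\mathbb E\,\omega(X_C^{T\setminus\{i\}})\big|\le5\varepsilon d\sqrt{\mathbb E[\omega(X_C^T)^2]/M}+\mathrm{negl}(V).$$

*The negligible term is uniform over circuits of a given polynomial size.*

*Proof.* Let $G(s)$ be the mean of $\omega(X_C^T)$ given that column $(i,w)$ has weight $s$. Then $G(0)=\mathbb E\,\omega(X_C^{T\setminus\{i\}})$. With $a_s=\Pr_\mu[\text{weight}>s]$, the difference to be bounded is

$$g=\sum_{s=0}^{d-1}a_s\big(G(s+1)-G(s)\big).$$

Draw $Z$ from the unconditioned distribution, and independently draw $r\in[d]$ uniformly. For each word $v$ of type $T$, let $x_v$ be bit $r$ of column $(i,v)$, and let $s$ be the weight of its other bits. Put

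$$\sigma_v=\frac{a_s\,(x_v-q_s)}{\pi_s\,q_s(1-q_s)},\qquad F(\cdot)=\sum_{v\text{ of type }T}\sigma_v\,\omega(v,\ \text{types of the other words},\ \cdot\,).$$

By (4), given the other bits, $\sigma_v$ has mean zero and variance at most $16d^2$. Also $|\sigma_v|\le8d^2$, so $|F|\le8Dd^2$.

Let $Y=F(\mathsf{view}_C(Z))$. Given $Z$ and the execution, the law of $x_v$ over the choice of $r$ depends only on the weight of its column. So in a marked execution, the mean of $\omega$ given $s$ and $x_w$ is $G(s+x_w)$. The expected number of words of type $T$ is $M$. Therefore $\mathbb EY=Mg$.

Obtain $Z'$ by redrawing document $r$ of server $i$ from its conditional law, given the types and the other documents. Let $Y'=F(\mathsf{view}_C(Z'))$, with the same function $F$. Jointly with the types, $Z'$ has the same law as $Z$. Given the types, $r$, $Z'$ and the execution on $Z'$, the $\sigma_v$ are independent with mean zero. Hence

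$$\mathbb EY'=0,\qquad \mathbb EY'^2\le16d^2M\,\mathbb E[\omega(X_C^T)^2].$$

For fixed types, $r$, $Z$ and $Z'$, the tests $F>u$ and $F<-u$ are polynomial-size circuits. Apply (1) to them, integrate over $0\le u\le8Dd^2$, and average. For the positive and negative parts, this gives

$$\mathbb EY_+\le e^\varepsilon\,\mathbb EY'_++\mathrm{negl},\qquad \mathbb EY_-\ge e^{-\varepsilon}\,\mathbb EY'_--\mathrm{negl}.$$

Since $\mathbb EY'_+=\mathbb EY'_-=\mathbb E|Y'|/2$, we obtain $Mg\le\sinh(\varepsilon)\sqrt{\mathbb EY'^2}+\mathrm{negl}$. Now use $\sinh\varepsilon\le1.2\,\varepsilon$, and repeat the argument with $-\omega$. □

A hybrid argument over $N$ copies would lose a factor $N$. The next lemma loses only $\sqrt N$, which is what makes the exponents tight.

**Lemma 6.** *Let $\ell(T)\le j\le k+1$, and let $C\in\mathcal C$ be disjoint from $T$. Every polynomial-size circuit distinguishes $N$ copies of $X_C^T$ from $N$ copies of $X_C^\emptyset$ with advantage at most $15n\varepsilon d\sqrt{N/M_j}+\mathrm{negl}(V)$.*

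*Proof.* Remove the elements of $T$ one at a time. Levels never increase, so it suffices to prove the bound without the factor $n$ for $T$ against $T\setminus\{i\}$.

Let $\chi$ be a distinguisher, made symmetric by randomly permuting its $N$ arguments. For $\xi\in[0,1]$, let $X_1,\dots,X_N$ be independent, each drawn from $X_C^T$ with probability $\xi$ and from $X_C^{T\setminus\{i\}}$ otherwise. Define

$$\Phi(\xi)=\mathbb E\chi(X_1,\dots,X_N),\qquad \psi(x)=\mathbb E\chi(x,X_2,\dots,X_N)-\Phi(\xi).$$

Differentiating the product measure gives

$$\Phi'(\xi)=N\big(\mathbb E\psi(X_C^T)-\mathbb E\psi(X_C^{T\setminus\{i\}})\big).$$

The sum $\Psi=\sum_r\psi(X_r)$ satisfies $\mathbb E[(\chi-\Phi)\Psi]=\mathbb E\Psi^2=N\,\mathbb E\psi(X_1)^2$. By Cauchy–Schwarz, this quantity is at most one. So $\mathbb E\psi(X_C^T)^2\le1/(N\xi)$ for $\xi>0$.

Let $\omega(x)$ be the average of $\chi(x,X_2,\dots,X_N)-\chi(X_1,\dots,X_N)$ over $N$ independent draws of the samples and permutations, all hard-wired. This is a random circuit with values in $[-1,1]$, whose size has a polynomial bound independent of $\xi$. At each $x$ it has mean $\psi(x)$ and variance at most $1/N$. Thus $\mathbb E\,\omega(X_C^T)^2\le2/(N\xi)$.

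Apply Lemma 5 to each realization of $\omega$ and use Jensen's inequality:

$$|\Phi'(\xi)|\le5\varepsilon d\sqrt{\frac{2N}{\xi M_j}}+\mathrm{negl}(V).$$

Integrating over $\xi$ proves the claim, since $10\sqrt2<15$. □

### D.3. Combining Types Across a Cut

**Lemma 7.** *Let $A,B$ partition $[n]$, and let $S\subseteq A$ and $T\subseteq B$ be such that $S\cup T$ is a type. Suppose that*

$$X_B^S\approx_{\Gamma N,\eta}X_B^\emptyset\qquad\text{and}\qquad X_A^T\approx_{\Gamma N,\eta}X_A^\emptyset .$$

*If OT does not exist, then $X_B^{S\cup T}\approx_{N,\eta/2}X_B^T$.*

*Proof.* Suppose some circuit family violates the conclusion for infinitely many $V$. We build OT for those $V$.

**A weak AND.** Alice holds a bit $a$ and plays the servers in $A$. Bob holds a bit $b$ and plays those in $B$. They publicly sample $w$ and the types of the other words, and privately sample their own columns. For the word $w$, Alice draws the columns in $S$ from $\mu$ if $a=1$, and Bob draws those in $T$ from $\mu$ if $b=1$. All other columns of $w$ are zero. They then run $\Pi$. A *session* consists of $\Gamma N$ independent repetitions with the same bits $(a,b)$.

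By the hypotheses, Alice distinguishes sessions on $(0,0)$ and $(0,1)$ with advantage at most $\eta$. The same holds for Bob on $(0,0)$ and $(1,0)$. When $b=1$, Bob can apply the assumed circuit to $\Gamma$ batches of $N$ repetitions and compare the average with a hard-wired threshold. By Hoeffding's inequality, this decodes $a$ with error at most $e^{-2\Gamma(\eta/4)^2}\le\eta$.

**A weak OT.** In one *trial*, Alice draws uniform bits $x_0,x_1$, and Bob draws uniform bits $c,y$. They run four sessions, indexed by $\{0,1\}^2$. Alice inputs $1$ exactly in sessions $(0,x_0)$ and $(1,x_1)$. Bob inputs $1$ exactly in session $(c,1-y)$, and he announces acceptance if he decodes $0$ there. They keep the first accepted trial out of at most $V$. One exists except with negligible probability.

Acceptance differs from the event $E=\{x_c=y\}$ with probability at most $\eta$, and $\Pr[E]=1/2$. So the bits and sessions of the kept trial are within distance $2\eta$ of those of a trial conditioned on $E$. The rejected trials are independent of the kept one and can be hard-wired into any predictor.

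Condition on $E$. Then $e=x_c\oplus y=0$, and $x_0,x_1,c$ are independent and uniform.

- Session $(c,1-x_c)$ has inputs $(0,1)$. Replacing them by $(0,0)$ makes Alice's view independent of $c$.
- Session $(1-c,x_{1-c})$ has inputs $(1,0)$. Replacing them by $(0,0)$ makes Bob's view independent of $x_{1-c}$.

Each replacement changes the success probability of the relevant predictor by at most $\eta$. In the actual protocol, the error is therefore at most $2\eta+o(1)$, and both prediction probabilities are at most $1/2+3\eta+o(1)$. Fact 2 applies. □

### D.4. Proof of Theorem 2

Let $S$ be a type of level $j\ge2$, and put $N=2^{n+3}M_j/L$. Then $\Gamma^nN/M_{j-1}=2^{n+3}\Gamma^n/(LQ)$. By Lemma 6 and the choice of $d$,

$$X_C^T\approx_{\Gamma^nN,\ \eta/2}X_C^\emptyset\qquad\text{whenever }\ell(T)\le j-1,\ C\in\mathcal C,\ C\cap T=\emptyset. \tag{5}$$

**Moving the cut.** By (2), there are disjoint honest sets $H,H'$ such that $S\cap H$ and $S\cap H'$ have level at most $j-1$. Partition the servers into blocks $P_0,\dots,P_h$, where $P_0=H$, $P_h=H'$, and the other blocks are singletons. Then $h<n$, and every $S\cap P_r$ has level at most $j-1$.

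Put $A_r=P_0\cup\dots\cup P_r$ and $B_r=[n]\setminus A_r$. Each $B_r$ avoids $H$, and for $r<h$ each $A_r$ avoids $H'$. So all these sets are coalitions. We claim that

$$X_{B_r}^{S\cap A_r}\approx_{\Gamma^{n-r}N,\ \eta}X_{B_r}^\emptyset\qquad(0\le r\le h). \tag{6}$$

For $r=0$, this follows from (5). Assume it for some $r<h$, and let $T=S\cap P_{r+1}$. The induction hypothesis and (5) for $A_r$ are the two assumptions of Lemma 7 for the cut $A_r,B_r$. Hence

$$X_{B_r}^{S\cap A_{r+1}}\approx_{\Gamma^{n-r-1}N,\ \eta/2}X_{B_r}^T .$$

The same relation holds for $B_{r+1}$, whose view is part of that of $B_r$. Since $B_{r+1}$ is disjoint from $T$, (5) and the triangle inequality give (6) for $r+1$.

**Shared words are rarely selected.** At $r=h$, the coalition is empty and its view is the output $O$. Let $p_T=\Pr[w\in O\mid w\text{ has type }T]$. Since $|O|=L$ and the empty type has probability at least $1/2$, we have $p_\emptyset\le2L/D$. Thus

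$$Np_\emptyset\le 2^{n+4}M_2/D\le8/Q\le1/4 .$$

Apply (6) to the test that asks whether $w\in O$ in at least one of $N$ copies. It gives $1-(1-p_S)^N\le1/4+\eta\le1/2$, and so $p_S\le1/N$.

The expected number of selected words of type $S$ is therefore $M_jp_S\le L/2^{n+3}$. Summing over all types of size at least two gives at most $L/8$. By Markov's inequality, with probability at least $7/8$ some selected word $v$ is used by at most one server. This word has $c_v\le d$.

**A frequent word is omitted.** Fix a type of size $R_{k+1}$. By (3), a column drawn from $\mu$ has weight at least $(1-\gamma)d$ with probability at least $\gamma/4$. Consider the words of this type for which all $R_{k+1}$ columns have such weight. Their number is binomial with mean at least $C_0L(\gamma/4)^n\ge32L$. By Chebyshev's inequality, it exceeds $L$ with probability at least $7/8$. In that case, some omitted word $u$ has $c_u\ge(1-\gamma)R_{k+1}d$.

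With probability at least $3/4$, both words exist, and

$$c_u-Rc_v\ge\big((1-\gamma)R_{k+1}-R\big)d=\tfrac12(R_{k+1}-R)\,d .$$

Since $d=\Theta(\Delta_k)$, this exceeds $c_*\Delta_k$ for a sufficiently small constant $c_*$. So on some input, $\Pi$ is $(R,c_*\Delta_k)$-accurate with probability at most $1/4$, a contradiction. □
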